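# Tight Worst-Case Bounds on the Size and Conservatism of Compositional Safety Certificates Against Maneuvering Obstacles

Claude

*Autonomous unpublished manuscript*

**Abstract.** Certificates assembled from per-obstacle barrier functions are cheap to evaluate, whereas the differential game that decides safety exactly grows in dimension with every maneuvering obstacle. We determine how much of this dimension conservatism can remove. A kinematic bicycle robot moves for time at most $M$ among at most $M$ constant-velocity obstacles and $N\le M$ maneuvering ones, which may overlap. A certificate must reject every unsafe scene. It must accept every scene in which a slightly weakened robot can keep $K$ times the required clearance while the maneuvering obstacles move freely at $\Gamma$ times their speed limit. It is *compositional* if it applies nondecreasing operations to per-obstacle scores that never decrease when the obstacle is removed. For $K$ above a constant and $\Gamma$ of order $K+N/K$, we construct a compositional certificate of size $M^{O(1+N/K)}$, with a controller that is safe and feasible against all obstacles jointly. Conversely, if $N\ge CK$ and $M\ge N^{CK}$, then for a suitably small obstacle speed limit every compositional certificate has size $M^{\Omega(N/K)}$, even when $\Gamma$ is a small power of $M$. This bound is unconditional. In the worst case, polynomial size therefore requires a clearance factor linear in $N$. Under standard complexity hypotheses, the same holds for arbitrary algorithms.

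## I. Introduction

A safety certificate for navigation should be sound against every admissible obstacle maneuver, inexpensive to evaluate, and not much more restrictive than safety itself. With many obstacles these requirements compete, because obstacles that are harmless one at a time can cooperate to close every route.

Control Barrier Functions (CBFs) [1] and velocity obstacles [2] favor low cost by treating each obstacle separately. Sah, Banday, and Keshavan [3] extend the parabolic certificate of [4] to maneuvering obstacles by contracting its safe set. Their aim is a tractable inner approximation of the adversarial safe set. They give sufficient conditions for one obstacle, assume feasibility when there are several, and leave a joint guarantee open. Per-obstacle certificates can be combined by minima, maxima, and soft minima [5]–[7], and pointwise feasibility can be tested exactly [8]. These results do not bound the conservatism of the combination.

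Hamilton–Jacobi–Isaacs (HJI) reachability [9] has no conservatism, but a grid for the joint game grows exponentially with the number of maneuvering obstacles. Known hardness results concern exact decisions, for planning among moving obstacles [10], pursuit in three dimensions [11], and pursuit on graphs [12]. Margins can change the picture, since kinodynamic planning becomes polynomial once they are allowed [13]. It is thus natural to hope that a sufficiently contracted certificate can be both cheap and within a bounded factor of the HJI solution.

We show that this hope fails in the worst case, and we quantify what can be achieved instead. Let $M$ bound the horizon and the number of obstacles of each kind, and let $N$ obstacles maneuver. Conservatism is measured by a clearance factor $K$, an obstacle speed factor $\Gamma$, and a fixed reserve of robot authority. Our contributions are the following.

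1. For $K\ge C$ and $\Gamma\ge C(K+N/K)$, safety with these margins against every team of $\lceil CN/K\rceil$ maneuvering obstacles implies safety against all $N$. This gives a compositional certificate of size $M^{O(1+N/K)}$ (Theorem 4 and Corollary 5).
2. For $N\ge CK$, $M\ge N^{CK}$, and suitably slow obstacles, every compositional certificate has size $M^{\Omega(N/K)}$, for any $\Gamma$ up to a small power of $M$ (Theorem 8). The bound holds even when the robot's authority far exceeds the obstacles' capability.
3. Corresponding lower bounds hold for arbitrary algorithms and proof systems under standard complexity hypotheses (Theorem 10).

Several ingredients have precedents. The counting argument behind the lower bound is the bottleneck method for monotone real circuits [14], [15]. The lattice discretization follows [13]. Counting nearby pursuers to find a passage is familiar from games with a fast robber [16], [17]. Our virtual obstacles are related to kinetic weak nets [18], which assume trajectories of bounded description complexity, and they use a hierarchy similar to robust single linkage [19].

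Section II states the problem. Sections III and IV construct the certificate and prove its validity. Section V proves the lower bounds, and Section VI concludes.

## II. Background and Problem Statement

### A. Kinematic Bicycle Model

We use the robot model of [3]. With $\mathbf e=(\cos\theta,\sin\theta)$,

$$\dot{\mathbf p}=v\,\mathbf e+v\beta\,\mathbf e^\perp,\qquad \dot\theta=v\beta/\ell_r,\qquad \dot v=a,$$

where $|a|\le a_{\max}$, $|\beta|\le\beta_{\max}$, and $v\in[v_{\min},v_{\max}]$ with $0<v_{\min}<v_{\max}$. A collision occurs when $\mathbf p$ is at distance less than $r$ from an obstacle center. The rear-axle point $\mathbf q=\mathbf p-\ell_r\mathbf e$ satisfies

$$\dot{\mathbf q}=v\,\mathbf e,\qquad \ddot{\mathbf q}=a\,\mathbf e+(v^2\beta/\ell_r)\,\mathbf e^\perp. \tag{1}$$

Conversely, a curve $\mathbf q$ with Lipschitz, nonvanishing velocity determines the state and inputs through (1).

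For $0\le\alpha\le1/2$, call the curve *$\alpha$-derated* if $|a|\le(1-\alpha)a_{\max}$, $|\beta|\le(1-\alpha)\beta_{\max}$, and $v$ stays at least $\alpha(v_{\max}-v_{\min})$ inside both speed limits. Thus $0$-derated means feasible. Fix a reserve $\varepsilon\in(0,1/3]$.

We choose units so that $r+\ell_r=1$ and $v_{\max}=1$. Then $\|\mathbf p-\mathbf q\|\le1$, and keeping $\mathbf q$ at distance at least $1$ from an obstacle prevents collision. Constants $c,C>0$, and those implicit in asymptotic notation, depend only on the robot parameters, $r$, and $\varepsilon$.

**Lemma 1.** There is $\mu>0$ with the following property. If $\mathbf q$ is $\alpha$-derated with $\alpha\ge\varepsilon/3$, and $\|\dot{\boldsymbol\zeta}\|,\|\ddot{\boldsymbol\zeta}\|\le\mu$, then $\mathbf q+\boldsymbol\zeta$ is $(\alpha-\varepsilon/3)$-derated.

*Proof.* Since $v_{\min}>0$, equation (1) makes $(v,a,\beta)$ a Lipschitz function of $(\dot{\mathbf q},\ddot{\mathbf q})$ near the compact set of feasible pairs. ∎

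A *ramp* of duration $\tau$ from $\boldsymbol\xi$ to $\boldsymbol\xi'$ is the offset $(1-\psi)\boldsymbol\xi+\psi\boldsymbol\xi'$, where $\psi=3(t/\tau)^2-2(t/\tau)^3$. It starts and ends at rest. With $b=\lceil6/\mu\rceil$, it satisfies the bounds of Lemma 1 whenever $\tau\ge\max\{1,b\|\boldsymbol\xi'-\boldsymbol\xi\|\}$.

### B. Scenes and Safety Margins

As in [3], a *maneuvering obstacle* is a unicycle with speed in $[0,V]$ and inputs in the capability set

$$\mathcal F=\{|a_{\rm obs}|\le a_{\rm obs,max},\ |\omega_{\rm obs}|\le\omega_{\rm obs,max}\}.$$

Its scalar capability is $\kappa=a_{\rm obs,max}+V\omega_{\rm obs,max}$.

**Definition 1 (Scene).** Fix $\mathcal F$, $V>0$, and integers $M\ge2$ and $1\le N,T\le M$. A *scene* consists of the initial state of the robot, the initial states of $N$ maneuvering obstacles with positions $\mathbf y_1,\dots,\mathbf y_N$, and $M$ slots. Each slot is empty or holds an obstacle of known constant velocity. Obstacles may overlap and pass through one another.

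**Definition 2 (Safety).** A scene is *safe* if the robot has a nonanticipative strategy that avoids collision on $[0,T]$ against all admissible maneuvers. For $K,\Gamma\ge1$, it is *$(K,\Gamma)$-safe* if a nonanticipative strategy using only $\varepsilon$-derated curves keeps $\mathbf p$ at distance at least $Kr$ from all obstacles on $[0,T]$, even when the $\mathbf y_j$ follow arbitrary $\Gamma V$-Lipschitz paths.

### C. Compositional Certificates

**Definition 3 (Certificate).** For fixed $(M,N,T,V,\mathcal F)$, a *certificate* is a function $h$ of the scene. It is *sound* if $h\ge0$ implies that the scene is safe. It is *$(K,\Gamma)$-complete* if $h\ge0$ on every $(K,\Gamma)$-safe scene.

**Definition 4 (Compositional certificate).** A *score* is a function, with values in $\mathbb R\cup\{+\infty\}$, of the robot state, the maneuvering obstacles' states, and one slot. It must not decrease when that slot is emptied. A certificate is *compositional* if it is computed by a circuit whose inputs are scores and whose gates are two-argument functions, nondecreasing in each argument. Its *size* is the number of inputs and gates.

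**Remark 1.** Scores and gates are otherwise arbitrary. The class contains the minimum $\min_jh_j^*$ of the barriers in [3], with absent obstacles scored $+\infty$. It also contains soft minima of learned pairwise barriers, the best clearance over a library of backup trajectories, and min–max value iteration on a grid.

## III. Reduction to a Small Team of Obstacles

A few slow obstacles can be passed by a small detour, so only dense clusters need to be anticipated. We first show that a small team of virtual obstacles can cover every cluster, although clusters may dissolve and re-form unpredictably. We then construct the detours.

### A. Shadowing the Clusters

**Lemma 2.** Let $2\le\nu\le N$ be an integer, let $\delta>0$, and let $\mathbf y_1,\dots,\mathbf y_N$ be $V$-Lipschitz paths. There are $2\lfloor N/\nu\rfloor$ paths, called *shadows*, such that:

(i) they start at the initial positions of distinct obstacles and depend nonanticipatively on the $\mathbf y_j$;

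(ii) their speed is at most $32(N/\nu)V$;

(iii) whenever $\nu$ obstacles lie within $\delta$ of a point $\mathbf z$, some shadow lies within $9\delta$ of $\mathbf z$.

*Proof.* Put $\lambda=N/\nu$. Step $i$ takes place at time $t_i=i\delta/V$, so each obstacle moves at most $\delta$ between steps.

*Clusters.* For an integer $\ell\ge3$, form the hypergraph whose edges are the $\nu$-sets of obstacles that fit in a disc of radius $\ell\delta$ at time $t_i$. Its connected components, including isolated obstacles, are the *$\ell$-clusters* of step $i$. They merge as $\ell$ grows, until only one remains. Each $\ell$-cluster of step $i+1$ lies in an $(\ell+1)$-cluster of step $i$.

In a shortest chain of edges joining two obstacles, alternate edges are disjoint. The chain therefore has at most $2\lambda$ edges, so an $\ell$-cluster has diameter at most $4\lambda\ell\delta$.

*Groups.* At each step we form disjoint $\nu$-sets, called *groups*. First take a maximal disjoint family of $\nu$-sets that each fit in a disc of radius $3\delta$. Call these *tight* and give them level $3$. Then, for $\ell=3,4,\dots$, form as many further groups as possible from the unused obstacles of each $\ell$-cluster, and give them level $\ell$. Every $\ell$-cluster $Q$ now contains exactly $\lfloor|Q|/\nu\rfloor$ groups of level at most $\ell$. There are $\lfloor N/\nu\rfloor$ groups in total.

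*Matching consecutive steps.* Process the groups of step $i+1$ in order of increasing level. For a group $A$ of level $\ell$, let $Q$ be the $(\ell+1)$-cluster of step $i$ containing it. Match $A$ to an unmatched group of step $i$ that lies in $Q$ and has level at most $\ell+1$.

There are $\lfloor|Q|/\nu\rfloor$ candidates. Any group that has already taken one has level at most $\ell$, and so also lies in $Q$. At most $\lfloor|Q|/\nu\rfloor$ groups of step $i+1$ lie in $Q$, including $A$. Hence a candidate remains.

These bijections arrange the groups into $\lfloor N/\nu\rfloor$ sequences $A_0,A_1,\dots$. In each sequence, let $\mathbf g_i$ be the position at time $t_i$ of some member of $A_i$.

Suppose $A_i$ is tight. For $0\le d\le i$, the group $A_{i-d}$ has level at most $3+d$, and $A_{i-d}\cup A_i$ lies in one $(3+d)$-cluster of step $i-d$. This follows by induction on $d$ from the matching rule and the nesting of clusters. Consequently,

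$$\|\mathbf y_j(t_{i-d})-\mathbf g_i\|\le4\lambda(3+d)\delta+d\delta\le(12+5d)\lambda\delta\qquad(j\in A_{i-d}). \tag{2}$$

*Motion.* Give each sequence an even and an odd shadow, starting at two members of $A_0$. During $[t_i,t_{i+1}]$, the shadow with the parity of $i$ moves each coordinate uniformly toward that of $\mathbf g_i$, by $22\lambda\delta$ or by the remaining gap, whichever is smaller. The other shadow rests. This gives (i) and (ii).

We claim that the move reaches $\mathbf g_i$ when $A_i$ is tight. Otherwise, by symmetry, suppose it ends below its target in the first coordinate. Consider the maximal run of consecutive moves of this shadow, ending with this one, that finish below their targets in that coordinate. If the run has $J$ moves, it increases the coordinate by exactly $22J\lambda\delta$.

Before the run, either the coordinate was at least that of $\mathbf g_{i-2J}$, or the shadow was at its starting point and $i<2J$. In both cases, (2) shows that it was at most $(12+10J)\lambda\delta\le22J\lambda\delta$ below the coordinate of $\mathbf g_i$. This is a contradiction.

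*Coverage.* Suppose $\nu$ obstacles lie within $\delta$ of $\mathbf z$ at a time in $[t_{i+1},t_{i+2}]$. At time $t_i$ they were within $3\delta$ of $\mathbf z$. By maximality, one of them belongs to a tight group $A_i$. Hence $\|\mathbf g_i-\mathbf z\|\le9\delta$, and a shadow is resting at $\mathbf g_i$. For times in $[0,t_1]$, apply the same argument to step $0$ and the odd shadow, which is still at its starting point. ∎

### B. Passing the Remaining Obstacles

For an integer $\nu\ge2$, define

$$\Delta=5000\,b\nu,\qquad \tau=2b\Delta,\qquad \delta=\tau+2\Delta+4. \tag{3}$$

Thus $\delta\le C_1\nu$ with $C_1=25000\,b^2$.

**Lemma 3.** Suppose $V\tau\le1/2$. Let $\bar{\mathbf q}$ be an $\varepsilon/3$-derated curve on $[0,T]$ that is known up to time $(l+2)\tau$ at each time $l\tau$, $l=0,1,\dots$. Suppose that at each time $l\tau\le T$ fewer than $\nu$ maneuvering obstacles lie within $\delta$ of $\bar{\mathbf q}(l\tau)$, and that none does at time $0$.

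Then there is a nonanticipative offset $\boldsymbol\zeta$, with $\boldsymbol\zeta(0)=\dot{\boldsymbol\zeta}(0)=0$ and $\|\boldsymbol\zeta\|\le2\Delta$, such that $\bar{\mathbf q}+\boldsymbol\zeta$ is feasible and stays at distance at least $1$ from every maneuvering obstacle.

*Proof.* Epoch $l$ is $[l\tau,(l+1)\tau]\cap[0,T]$. On it, let $\boldsymbol\zeta$ follow the ramp of duration $\tau$ from $\boldsymbol\xi_l$ to $\boldsymbol\xi_{l+1}$, where $\boldsymbol\xi_l\in\{0,\dots,\Delta-1\}^2$ and $\boldsymbol\xi_0=0$. Every such choice is feasible by Lemma 1.

For $l\ge1$, call a pair $(\boldsymbol\xi_l,\boldsymbol\xi_{l+1})$ *bad* if, at some integer time of epoch $l$, the point $\bar{\mathbf q}+\boldsymbol\zeta$ is within $3$ of some $\mathbf y_j((l-1)\tau)$. An obstacle moves at most $1$ in two epochs, and the robot's rear axle has speed at most $1$. A pair that is not bad therefore keeps the required distance. In epoch $0$ every pair keeps it, by the hypothesis at time $0$, and we call none bad.

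An obstacle that makes a pair bad lies within $\delta$ of $\bar{\mathbf q}(l\tau)$ at time $l\tau$, so there are fewer than $\nu$ such obstacles. Fix one of them and an integer time. One ramp endpoint has weight at least $1/2$. Given the other endpoint, it makes the pair bad only if it lies in a certain disc of radius $6$, which contains at most $169$ lattice points. The fraction of bad pairs is thus at most

$$169\,\nu(\tau+1)/\Delta^2<1/8.$$

Call $\boldsymbol\xi$ *good* for epoch $l$ if at most half of the pairs starting at $\boldsymbol\xi$ are bad. At least three quarters of all points are good, and $\boldsymbol\xi_0$ is good for epoch $0$. At time $l\tau$ the bad pairs of epochs $l$ and $l+1$ are known. If $\boldsymbol\xi_l$ is good, we can therefore choose $\boldsymbol\xi_{l+1}$ to be good for epoch $l+1$ and not to form a bad pair with $\boldsymbol\xi_l$. Induction completes the proof. ∎

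## IV. Validity of the Reduced Certificate

### A. Choice of Parameters

Let $K\ge C$ and $\Gamma\ge C(K+N/K)$. Put $R=Kr$ and $\nu=\lfloor R/(14C_1)\rfloor$, and define $\Delta,\tau,\delta$ by (3). For $C$ large enough,

$$\nu\ge\max\{2,cK\},\qquad R\ge14\delta,\qquad \Gamma\ge\max\{8\tau,\,96N/\nu\}.$$

Let $U=32(N/\nu)V$, so that $3U\le\Gamma V$. We choose a team size $m$ and an initial distance $d_0$ according to the obstacle speed.

- *Slow case,* $\Gamma V<4$. Put $m=2\lfloor N/\nu\rfloor$ and $d_0=R-1$. Here $V\tau\le1/2$ and $U\le4/3$.
- *Fast case,* $\Gamma V\ge4$. Put $m=0$ and $d_0=R-1+(V+1)T$. Here $\Gamma V\ge V+2$.

### B. The Reduced Game

Choose a constant $\eta\in(0,1]$ so small that a cubic on $[0,1]$ satisfies the bounds of Lemma 1 whenever its endpoint values and derivatives have norm at most $\eta$.

A *node* consists of a position in $\mathbf q(0)+\eta\mathbb Z^2$ within $T+1$ of $\mathbf q(0)$ and a velocity in $\eta\mathbb Z^2$ of norm at most $2$. There is an *edge* $\mathbf n\to\mathbf n'$ if a $2\varepsilon/3$-derated curve joins the two states in unit time. Store one such curve for each edge. Up to translation, this is a finite table that does not depend on the scene. Let $\mathbf n_0$ be the rounded initial state.

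Fix a team $J$ of $m$ maneuvering obstacles. At integer time $t$, a *configuration* $\mathbf s$ assigns to each $j\in J$ a point

$$\mathbf s_j\in\mathbf y_j(0)+U\{-2t,\dots,2t\}^2.$$

A *move* $\mathbf s\to\mathbf s'$ changes each coordinate by at most $2U$.

Consider the distances from the position of $\mathbf n$ to the points $\mathbf s_j$ and, if $t<T$, to the segments traced during $[t,t+1]$ by the constant-velocity obstacles. Let $\rho_t(\mathbf n,\mathbf s)$ be their minimum, less $R-3$. Define $W_T^J=\rho_T$ and

$$W_t^J(\mathbf n,\mathbf s)=\min\Big\{\rho_t(\mathbf n,\mathbf s),\ \min_{\mathbf s\to\mathbf s'}\ \max_{\mathbf n\to\mathbf n'}W_{t+1}^J(\mathbf n',\mathbf s')\Big\}. \tag{4}$$

An empty minimum is $+\infty$ and an empty maximum is $-1$. Writing $\mathbf y_J(0)$ for the initial configuration, the certificate is

$$h=\min\Big\{\min_j\big(\|\mathbf q(0)-\mathbf y_j(0)\|-d_0\big),\ \min_{|J|=m}W_0^J(\mathbf n_0,\mathbf y_J(0))\Big\}. \tag{5}$$

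### C. Soundness and Completeness

**Theorem 4.** There is a constant $C$ with the following property. For all $(M,N,T,V,\mathcal F)$ as in Definition 1, all $K\ge C$, and all $\Gamma\ge C(K+N/K)$, the certificate (5) is sound, $(K,\Gamma)$-complete, and compositional of size at most $M^{C(1+N/K)}$.

*Proof.* *Size.* There are at most $N^m$ teams, $O(T^3)$ pairs $(t,\mathbf n)$, and $(4T+1)^{2m}$ configurations. Each instance of (4) uses $O(M+25^m)$ scores and minimum or maximum gates. To select $\mathbf n_0$, take the maximum over $\mathbf n$ of the smaller of $W_0^J(\mathbf n,\mathbf y_J(0))$ and a score that equals $1$ if $\mathbf n=\mathbf n_0$ and $-1$ otherwise. This preserves the accepted set. The size bound follows from $m=O(N/K)$ and $N,T\le M$.

*Completeness.* Fix a strategy witnessing $(K,\Gamma)$-safety. It keeps $\mathbf q$ at distance at least $R-1$ from all obstacles, so the first term of (5) is nonnegative in the slow case.

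In the fast case, let obstacle $j$ head at speed $\Gamma V$, during each unit interval, toward the position of $\mathbf q$ at the start of that interval, stopping if it arrives. Its distance $D_t$ from $\mathbf q$ satisfies $D_{t+1}\le\max\{D_t-(V+1),1\}$. Since $D_T\ge R-1>1$, we get $D_0\ge d_0$.

Now suppose $W_0^J<0$ for some team $J$. Leave the other maneuvering obstacles at rest, and let the team interpolate its moves linearly. Its speed is at most $3U\le\Gamma V$. By nonanticipativity, the moves up to time $t+1$ determine the robot's response up to that time.

Round the robot's states at integer times to nodes $\mathbf n_t$. Correcting the rounding errors by a cubic and applying Lemma 1 shows that $\mathbf n_t\to\mathbf n_{t+1}$ is an edge. Also $\rho_t\ge0$, because the position of $\mathbf n_t$ is within $2$ of $\mathbf q$ throughout $[t,t+1]\cap[0,T]$. By (4), whenever $W_t^J<0$ the team has a move that forces $W_{t+1}^J<0$. This leads to $\rho_T<0$, a contradiction.

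*Soundness.* Suppose $h\ge0$. If $m>0$, run the shadows of Lemma 2, and let $J$ be the team of obstacles at which they start. Otherwise let $J=\varnothing$. Let $\mathbf s(t)$ consist of the shadow positions at time $\max\{t-2\tau,0\}$, rounded to their lattices. Consecutive configurations differ by a move. Each $\mathbf s_j(t)$ is within $(2\tau+1)U\le4\tau$ of its shadow's position at time $t$.

Answer each move by an edge that keeps $W^J\ge0$, as (4) permits, and concatenate the stored curves. On $[0,1]$, add a cubic that restores the true initial velocity and leaves the other endpoint data unchanged. The result $\bar{\mathbf q}$ is $\varepsilon/3$-derated and passes through the chosen node positions. Because the shadows were delayed, $\bar{\mathbf q}$ is known $2\tau$ in advance at integer times. It stays at distance at least $R-4$ from the constant-velocity obstacles.

In the fast case the robot follows $\bar{\mathbf q}$, and the choice of $d_0$ keeps the maneuvering obstacles out of reach.

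In the slow case, suppose $\nu$ maneuvering obstacles were within $\delta$ of $\bar{\mathbf q}(l\tau)$ at time $l\tau$. By Lemma 2, some $\mathbf s_j(l\tau)$ would be within $9\delta+4\tau<R-3$ of that point, contradicting $\rho_{l\tau}\ge0$. No maneuvering obstacle is within $\delta$ at time $0$, since $d_0>\delta$. Lemma 3 now supplies a feasible curve that avoids every maneuvering obstacle. It also stays at distance at least $R-4-2\Delta\ge1$ from the others. ∎

**Corollary 5.** Let $K$ and $\Gamma$ be as in Theorem 4. A scene is safe if it is $(K,\Gamma)$-safe whenever at most $\lceil CN/K\rceil$ of its maneuvering obstacles are retained.

*Proof.* The completeness argument uses only single obstacles and teams of size $m$. Hence $h\ge0$, and soundness applies. ∎

**Remark 2.** The soundness proof gives an explicit controller that respects the input and speed limits throughout. The scores are distances to points and segments, so (5) can be evaluated in $M^{O(1+N/K)}$ arithmetic operations. The constants are large and have not been optimized. The certificate also makes no use of acceleration limits. Its substance lies in the slow case, since in the fast case $(K,\Gamma)$-safety already puts the maneuvering obstacles out of reach.

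## V. Lower Bounds

### A. Encoding a Set System in a Scene

The hard scenes consist of a straight road with cross traffic. The robot must enter one of $n$ moving cells and ride it past $n$ gates. Cross traffic forces cell $i$ through the middle of the road at the gates in a set $S_i$. Maneuvering obstacles can park there, but they are too slow to relocate once the robot has chosen its cell.

Write $[n]=\{1,\dots,n\}$, and put

$$w=\lceil Kr\rceil+1,\qquad G=\big|r\mathbb Z\cap[-6w,6w]\big|=O(K),\qquad k=\lfloor N/G\rfloor. \tag{6}$$

A *hitting set* of a family of sets is a set that meets each of them.

**Lemma 6.** Let $n$ be sufficiently large, let $1\le N,K,\Gamma\le n$, and let $M\ge n^{17}$. There are $T\le M$ and $V\le1/n$ such that the following holds whenever $a_{\rm obs,max}\ge V$. For any $S_1,\dots,S_n\subseteq[n]$, there is a scene with disjoint sets $P_1,\dots,P_n$ of constant-velocity obstacles, called *plugs*, for which the scene $\Sigma(Y)$ obtained by removing $P_i$ for all $i\in Y\subseteq[n]$ satisfies:

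(i) if $\{S_i\}_{i\in Y}$ has a hitting set of size at most $k$, then $\Sigma(Y)$ is unsafe;

(ii) if it has no hitting set of size at most $N$, then $\Sigma(Y)$ is $(K,\Gamma)$-safe, even on $[0,\infty)$.

No obstacle is faster than $v_{\max}$.

*Proof.* *Parameters.* By rounding up, assume that $\Gamma$ is an integer. Put $v_0=(v_{\min}+v_{\max})/2$ and $u=1-v_0$. Define the lengths

$$H=8Nw,\qquad L=3H,\qquad D=2(b+1)H,\qquad Z=\Gamma(nD+1)+1,$$

and the durations

$$T_1=b(nL+H),\qquad T_2=\Big\lceil\frac{2H+2}{u}\Big\rceil,\qquad T_3=\Big\lceil\frac{nL+2Z+(n+2)D}{v_0}\Big\rceil.$$

Set

$$V=\frac1{\Gamma(T_1+T_2+T_3)},\quad t_0=\frac{nD+1}{V},\quad t_1=t_0+T_1,\quad t_2=t_1+T_2,\quad T=t_2+T_3.$$

A $\Gamma V$-Lipschitz path moves at most $Z$ during $[0,T]$ and at most $1$ during $[t_0,T]$.

Cell $i\in[n]$ has abscissa $\chi_i(t)=v_0t+iL$. Gate $j\in\{0,\dots,n\}$ has abscissa $X_j=\chi_n(t_2)+Z+(j+1)D$. Note that $\chi_1(T)\ge X_n+Z+D$.

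*The scene.* The robot starts with $\mathbf q(0)=0$ and $\dot{\mathbf q}(0)=(v_0,0)$. The obstacles are as follows.

- *Road edges.* Stationary obstacles lie at $(x,\pm H)$ for $x\in r\mathbb Z$ with $|x|\le T+2$.
- *Shutter.* Obstacles with velocity $(v_0,-u)$ start at all $(x,y)\in(r\mathbb Z)^2$ with $|x|\le2T+2$, $H+ut_1\le y\le H+1+uT$, and $|x-iL|\ge w$ for every $i\in[n]$.
- *Cross traffic.* For each $i\in[n]$ and $j\in S_i$, a platoon moves along $x=X_j$ with velocity $(0,v_0)$. Its ordinates at time $t$ are $y+\chi_i(t)-X_j$, for $y\in r\mathbb Z$ with $2w\le|y|\le H+3w$.
- *Plugs.* The set $P_i$ is such a platoon for cell $i$ at gate $0$, but with all $y\in r\mathbb Z$ satisfying $|y|\le H+3w$.
- *Maneuvering obstacles.* These start at rest on $x=X_0$, heading along the positive $x$-axis. They form $k$ stacks of $G$ obstacles, each stack occupying the ordinates $r\mathbb Z\cap[-6w,6w]$. Any remaining ones start at $(X_0,0)$.

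We have $H,L,D=O(n^2)$ and $Z,T_1,T_2,T_3=O(n^4)$, so $T=O(n^8)$. There are $O(T^2)=O(n^{16})$ obstacles. Both bounds are at most $M$ for large $n$.

*Proof of (i).* Send one stack to each gate of the hitting set. Since $nD\le V(t_0-1)$, a stack can accelerate for one time unit, cruise, brake for one time unit, and be parked by time $t_0$.

Suppose some robot trajectory is collision-free. We have $\|\mathbf p(t)\|\le T+1$, so the road edges confine its ordinate to $|p_2|<H$. During $[t_2,T]$ the shutter covers the reachable road, except within $2w$ of the cell abscissas. By continuity there is one $i$ with $|p_1(t)-\chi_i(t)|\le2w$ throughout $[t_2,T]$. In particular, the robot crosses every line $x=X_j$ at a time when $|\chi_i(t)-X_j|\le2w$.

If $i\notin Y$, it hits $P_i$ at gate $0$. If $i\in Y$, some gate $j\in S_i$ holds a stack. At that gate the robot hits the stack if $|p_2|\le5w$, and the platoon otherwise. Each case is a contradiction.

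*Proof of (ii).* It suffices to keep $\mathbf q$ at distance at least $w$ from all obstacles. The robot cruises until time $t_0$ and then observes the maneuvering obstacles.

Call gate $j\in[n]$ *occupied* if one of them has abscissa at distance less than $D/2$ from $X_j$. At most $N$ gates are occupied, so there is $i\in Y$ such that $S_i$ contains no occupied gate. Since $2N(w+1)<2(H-w)$, there is also an ordinate $y^*$ with $|y^*|\le H-w$ at distance at least $w+1$ from all $N$ observed ordinates.

During $[t_0,t_1]$ the robot adds a ramp from $0$ to $(iL,y^*)$ to its cruise. From then on its abscissa is $\chi_i(t)$. Its ordinate remains $y^*$, except near the gates $j\in S_i$. There it ramps to $0$ in time $bH$, stays at $0$ while $|\chi_i(t)-X_j|\le w$, and ramps back. Each excursion takes place within horizontal distance $bH+w<D/2$ of $X_j$. The cruise is $1/2$-derated, so this curve is $\varepsilon$-derated by Lemma 1. We check the clearances in turn.

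- The road edges are avoided because $|q_2|\le H-w$.
- Until $t_1$ the shutter has ordinates at least $H$. Afterwards its horizontal distance from the robot is at least $w$.
- A platoon or plug at gate $j$ matters only when $|\chi_i(t)-X_j|<w$. If it belongs to another cell, its ordinates then exceed $L-H-4w\ge H$ in absolute value. If it belongs to cell $i$, then $j\in S_i$, its ordinates exceed $w$ in absolute value, and $q_2=0$.
- Until $t_1$ every maneuvering obstacle is at least $D$ ahead of the robot. During $[t_1,T]$ its vertical distance from $y^*$ is at least $w$. During an excursion its horizontal distance from the robot is at least $D/2-1-bH-w\ge w$. After $T$ it stays at least $D$ behind, since $\Gamma V\le v_0$. ∎

### B. A Hard Set System

Say that cell $i$ *avoids* gate $j\in[n]$ if $j\notin S_i$.

**Lemma 7.** For sufficiently large $n$ and $N\le n^{1/8}$, there are $S_1,\dots,S_n\subseteq[n]$ such that:

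(i) for any $N$ gates, at least $\sqrt n/2$ cells avoid all of them;

(ii) for any $N$ cells, at most $2\sqrt n$ gates are avoided by all of them.

*Proof.* Let each cell avoid each gate independently with probability $n^{-1/(2N)}$. Each count is binomial with mean $\sqrt n$. By the Chernoff and union bounds, the failure probability is at most $2n^Ne^{-\sqrt n/8}<1$. ∎

### C. Size of Compositional Certificates

**Theorem 8.** There are constants $c,C>0$ with the following property. Let $K\ge1$, $N\ge CK$, $M\ge N^{CK}$, and $1\le\Gamma\le M^c$. Then there are $T\le M$ and $V\le M^{-c}$ such that, for every $\mathcal F$ with $a_{\rm obs,max}\ge V$, every sound and $(K,\Gamma)$-complete compositional certificate has size at least

$$M^{cN/K}.$$

The same bound holds if both notions in Definition 2 are taken over $[0,\infty)$.

*Proof.* Let $n=\lfloor M^{1/17}\rfloor$, and take $G,k$ from (6). For suitable constants, $n$ is large, $\Gamma\le n$, and

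$$k\ge2,\qquad N\le2Gk,\qquad n\ge(2N)^{8G}. \tag{7}$$

Apply Lemma 6 to the sets of Lemma 7.

*Unsafe scenes.* Choose $k$ gates independently and uniformly, and let $A$ be the set of cells that avoid all of them. By Lemma 6(i), $\Sigma([n]\setminus A)$ is unsafe. Let $\mathcal A$ be the family of possible sets $A$. By Lemma 7(ii),

$$\Pr[I\subseteq A]\le(2/\sqrt n)^k\qquad\text{whenever }|I|=N. \tag{8}$$

*Safe scenes.* Let $B$ contain each cell independently with probability $n^{-1/4}$. By Lemma 7(i), the family $\{S_i\}_{i\in B}$ has a hitting set of size at most $N$ with probability at most $n^N\exp(-n^{1/4}/2)\le1/4$. Let $\mathcal B$ consist of all other sets $B$. It has probability at least $3/4$, and $\Sigma(B)$ is $(K,\Gamma)$-safe for each $B\in\mathcal B$.

*Separation.* For a vertex $f$ of the circuit, write $f(A)$ for its value on $\Sigma([n]\setminus A)$ and $f(B)$ for its value on $\Sigma(B)$. Say that $f$ *separates* $(A,B)$ if $f(A)<f(B)$. Three facts follow from the definitions.

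- The output separates every pair in $\mathcal A\times\mathcal B$.
- If an internal vertex separates a pair, then so does one of its two arguments.
- A score separates $(A,B)$ only if its slot belongs to a plug $P_i$ with $i\in A\cap B$.

We will delete members of $\mathcal A$ and $\mathcal B$ in stages. The *width* of $A$ at $f$ is the least size of a subset of $A$ that meets every surviving $B$ separated from $A$ by $f$. Define the width of $B$ symmetrically. Deletions never increase widths, and all widths at a score are at most $1$.

Process the internal vertices in topological order. At each one, simultaneously delete every $A$ of width at least $N$ and every $B$ of width at least $k$. Just before this deletion, all widths at that vertex are less than $2N$ and $2k$, respectively. To see this, take the union of the subsets that work at its two arguments.

*Each vertex deletes little.* Fix an internal vertex $f$ and consider the families just before its deletion step. Let $I$ be a set of fewer than $N$ cells that is contained in some $A$ about to be deleted. For every such $A$, its width gives a surviving $B$ with $B\cap I=\varnothing$ and $f(B)>f(A)$.

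Choose $B_I$ to maximize $f$ among the surviving members of $\mathcal B$ disjoint from $I$. Then $f$ separates $B_I$ from all those $A$ at once. Hence some subset of $B_I$, of size less than $2k$, meets each of them. Each such $A$ therefore contains one of fewer than $2k$ specified one-element extensions of $I$.

Starting from $I=\varnothing$ and repeating $N$ times, we obtain at most $(2k)^N$ sets of size $N$ such that every $A$ deleted at $f$ contains one of them. By (7) and (8), these $A$ have total probability at most

$$(2k)^N(2/\sqrt n)^k\le\big((2N)^{3G}/\sqrt n\big)^k\le n^{-k/8}.$$

The symmetric argument, which minimizes $f$ over $\mathcal A$, shows that the sets $B$ deleted at $f$ have total probability at most

$$(2N)^kn^{-k/4}\le n^{-k/8}.$$

*Much must be deleted.* If no $A$ survives to the end, the deleted members of $\mathcal A$ have probability $1$. If some $A$ survives, its width at the output is less than $N$. Then a fixed set of fewer than $N$ cells meets every surviving $B$. The surviving $B$ have probability at most $Nn^{-1/4}\le1/4$, so the deleted ones have probability at least $1/2$.

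In both cases the circuit has at least $\tfrac12n^{k/8}$ vertices. Since $k\ge N/(2G)=\Omega(N/K)$, this is at least $M^{cN/K}$. Lemma 6 covers the infinite horizon as well. ∎

**Corollary 9.** Let $K\ge C$ and $\Gamma=C(K+N/K)$, with $C$ as in Theorem 4. There is a constant $C'$ such that, if $N\ge C'K$ and $M\ge N^{C'K}$, the least size of a sound and $(K,\Gamma)$-complete compositional certificate, in the worst case over $(T,V,\mathcal F)$, is

$$\boxed{M^{\Theta(N/K)}.}$$

*Proof.* Here $\Gamma=O(N)\le M^c$, so Theorems 4 and 8 both apply. ∎

**Remark 3.** Theorem 8 allows $a_{\rm obs,max}=V$ and $\omega_{\rm obs,max}=0$, so that $\kappa\le M^{-c}$. The comparison $\kappa<c_{\min}=\min\{a_{\max},v_{\min}^2\beta_{\max}/\ell_r\}$ of [3] then holds by an arbitrarily large factor. Even so, no choice of contracted per-obstacle barriers, combined by any polynomial-size monotone rule, is both sound and complete for all large $M,N$ with $K=o(N)$ and $\Gamma\le M^c$.

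### D. Arbitrary Algorithms

Lemma 6 also applies to certificates that are not compositional. Assume that the robot parameters and $r$ are rational, so that its scenes can be constructed in polynomial time. An algorithm receives a scene together with its parameters. Running times are counted up to a factor polynomial in the input length, and $\varphi$ denotes any computable function.

We use three known results on the minimum size $\mathrm{opt}$ of a hitting set in an instance of size $n$. They are stated in their sources for the equivalent set cover problem.

- **(H1)** Under the Exponential Time Hypothesis (ETH), there is $\varepsilon_0>0$ such that no algorithm distinguishes $\mathrm{opt}\le k$ from $\mathrm{opt}>\frac23(\log n/\log\log n)^{1/k}$ in time $\varphi(k)n^{\varepsilon_0k}$ for all large $k$ [20, Theorem 1.2 and its proof].
- **(H2)** Unless $\mathrm{FPT}=\mathrm W[1]$, no algorithm distinguishes $\mathrm{opt}\le k$ from $\mathrm{opt}>(\log n)^{1/k}$ in time $\varphi(k)n^{O(1)}$ [20, Theorem 1.4].
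- **(H3)** For every constant $G$, distinguishing $\mathrm{opt}\le k$ from $\mathrm{opt}>Gk$ is NP-hard [21].

The first two sharpen results of [22].

**Theorem 10.** Let $\Gamma=N^2$.

(i) Under ETH, there is $c>0$ such that, for each fixed $K\ge1$, no sound and $(K,\Gamma)$-complete algorithm runs in time $\varphi(N)M^{cN/K}$.

(ii) Unless $\mathrm{FPT}=\mathrm W[1]$, for each computable positive integer function $K(N)=o(N)$, no sound and $(K(N),\Gamma)$-complete algorithm runs in time $\varphi(N)M^{O(1)}$.

(iii) Unless $\mathrm{NP}=\mathrm{coNP}$, for each fixed $K\ge1$, no polynomial-time verifier accepts a polynomial-length proof for every $(K,\Gamma)$-safe scene while accepting none for unsafe scenes.

*Proof.* Take a hitting set instance with parameter $k$. For (i) and (iii), set $N=Gk$. For (ii), search for an $N$ with $\lfloor N/G\rfloor\ge k$, which exists because $G=O(K(N))=o(N)$. Pad the instance with repeated sets and unused elements until Lemma 6 applies, and form $\Sigma([n])$ with $M=n^{17}$. This scene is unsafe if $\mathrm{opt}\le k$, and $(K,\Gamma)$-safe if $\mathrm{opt}>N$.

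In (i) and (ii), the gap threshold exceeds $N$ unless the instance size is bounded by a computable function of $k$. In that case use exhaustive search. Otherwise, an algorithm as in (i) takes time $\varphi(Gk)\,n^{17cGk/K+O(1)}$. Since $G=O(K)$, this contradicts (H1) for small $c$. An algorithm as in (ii) contradicts (H2).

In (iii) the reduction takes polynomial time. A verifier would give short proofs for the no-instances of (H3), which implies $\mathrm{NP}=\mathrm{coNP}$. ∎

## VI. Conclusion

We determined the worst-case exchange rate between conservatism and dimension for compositional certificates. Given a speed factor of order $K+N/K$ and a fixed reserve of robot authority, a sufficiently large clearance factor $K$ reduces the game against $N$ maneuvering obstacles to games against $O(1+N/K)$ of them. When $N\ge CK$ and $M\ge N^{CK}$, no compositional certificate improves the resulting exponent by more than a constant factor.

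The lower bound uses slow maneuvering obstacles among many overlapping constant-velocity ones, and it makes no claim about typical scenes. It remains open whether the speed factor in Theorem 4 can be made constant, what the optimal size is when $M$ is much smaller than $N^{K}$, and whether similar bounds hold without constant-velocity obstacles.
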